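# Minimax Regret in SimHash Auctions with an Unknown Item Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-informed auction the buyer sees only a short code for each item, such as an $\ell$-bit SimHash. When the item distribution is unknown, existing regret bounds grow with the number $2^\ell$ of codes. Guo, Jordan and Vitercik asked whether the structure of the mask can be used to do better. We determine the minimax regret, up to logarithmic factors, for a random SimHash and an unknown log-concave item distribution of effective dimension $D$. Suppose that $\ell$ is smaller than $D$ by a power of the ambient dimension, and that the horizon satisfies $D^k\le T\le D^{k+1}$ for a fixed $k$. Then the minimax regret is
$$\tilde\Theta\big(\sqrt{T\ell^k}+T(\ell/D)^{(k+1)/2}\big).$$
A polynomial-time algorithm attains this rate for every bounded valuation and against adversarial prices, without ever seeing an item or the mask. The lower bound holds even for a buyer who knows the mask and sees every item after the sale. When $\ell\ge D$, regret is nearly linear at every polynomial horizon. The main step is to show that the expected value of an item, given its code, is close to a low-degree polynomial in the bits of the code.

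## 1 Introduction

A platform that sells advertising can protect its users by describing them to advertisers through a short code. A prominent choice is SimHash (Charikar, 2002), which reports the signs of $\ell$ random linear projections of a feature vector in $\mathbb R^d$ (Epasto et al., 2021). The advertiser must then learn from experience what each code is worth.

Guo, Jordan and Vitercik (2022) modeled this task as online learning in posted-price auctions. They gave a regret bound of $\tilde O(\sqrt{Td\ell})$ for a buyer who knows the item distribution, under a log-concavity assumption. That buyer observes the features of each purchased item and uses them to reconstruct the mask. For an unknown distribution, their bounds are $\tilde O(\sqrt{T2^\ell})$ with stochastic prices and $\tilde O(T^{2/3}2^{\ell/3})$ with adversarial prices. They left open whether a specific family of masks allows better strategies in that case.

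The first guarantee thus needs access to the features that the code is meant to hide, while the others are vacuous until $T$ exceeds the number of codes. This leads to the question: **can a buyer who sees only codes and realized values learn to buy long before most codes have appeared?**

We show that the buyer can, and we find the optimal rate. The reason is that SimHash directions are random. However irregular the valuation is, the joint effect of any $r$ random bits on its conditional mean is of order at most $D^{-r/2}$, up to logarithms. Low-degree regression on the bits therefore generalizes to codes that have never been seen.

### 1.1 Our results

The *effective dimension* of a distribution with covariance $\Sigma$ is $\operatorname{tr}\Sigma/\|\Sigma\|$. Let $\mathcal L_{d,D}$ be the set of log-concave densities on $\mathbb R^d$, with arbitrary mean, whose effective dimension is at least $D$. Fix $\epsilon>0$ and an integer $k\ge0$. Suppose that $\ell\le Dd^{-\epsilon}$ and $D^k\le T\le D^{k+1}$, and put $\alpha=\log\ell/\log D$.

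1. We give a polynomial-time algorithm with regret
$$\tilde O\big(\sqrt{T\ell^k}+T(\ell/D)^{(k+1)/2}\big)\ \le\ \tilde O\big(T^{(1+\alpha)/2}\big)\tag{1}$$
for every distribution in $\mathcal L_{d,D}$, every bounded valuation and adversarial prices. It also applies to second-price auctions. If $\ell$ is polylogarithmic in $d$, the regret is $\tilde O(\sqrt T)$, although the number of codes may be superpolynomial.

2. We prove that the left side of (1) is optimal up to logarithmic factors when $D\le d-2$. The lower bound holds with a constant price, for a buyer who knows the mask and the valuation and sees every item after the sale. In the minimax sense, keeping the items secret therefore costs the buyer only logarithmic factors.

3. We extend the upper bound to mixtures of $K$ such distributions, where the code may reveal a great deal about the item. The regret is $\tilde O((\sqrt{K\ell}+\ell)T^{(1+\alpha)/2})$. We claim neither efficiency nor optimality for this extension.

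Unlike Guo et al., we take the mask to be random. This cannot be avoided (Remark 4.3). Table 1 summarizes the bounds.

| Item distribution | Prices | Mask | Regret |
|---|---|---|---|
| Known, log-concave | Adversarial | Any SimHash | $\tilde O(\sqrt{Td\ell})$ (Guo et al.) |
| Unknown | Stochastic | Any $\ell$-bit mask | $\tilde O(\sqrt{T2^\ell})$ (Guo et al.) |
| Unknown, in $\mathcal L_{d,D}$ | Adversarial | Random SimHash, $\ell\le Dd^{-\epsilon}$ | $\tilde\Theta(\sqrt{T\ell^k}+T(\ell/D)^{(k+1)/2})$ (Corollary 4.2) |
| Unknown, in $\mathcal L_{d,D}$ | Adversarial | Random SimHash, $\ell\ge D$ | $\tilde\Theta(T)$ (Corollary 4.2) |
| Unknown mixture | Adversarial | Random SimHash, $\ell\le Dd^{-\epsilon}$ | $\tilde O((\sqrt{K\ell}+\ell)T^{(1+\alpha)/2})$ (Theorem 5.1) |

*Table 1. Regret bounds. The last three rows concern expected regret with $D^k\le T\le D^{k+1}$.*

### 1.2 Related work

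**Learning to bid with an unknown value.** The closest work is Guo et al. (2022), whose model and benchmark we use. We know of no earlier guarantee for an unknown distribution and a general valuation that avoids paying for the number of codes. Weed et al. (2016) and Feng et al. (2018) study bidders who learn their values by winning, without a code for the item.

Our exploration rule is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), which is known to tolerate misspecification (Foster et al., 2020). Our contribution is to identify the right regression model and its approximation error.

**Random projections.** Low-dimensional random marginals of an isotropic log-concave vector are nearly Gaussian (Klartag, 2007; Eldan and Klartag, 2008). Conditional means of linear functions given a random projection are nearly linear (Hall and Li, 1993; Leeb, 2013). We need arbitrary bounded functions, accuracy of every polynomial order, and almost as many projections as dimensions. A similar staircase of polynomial degrees occurs in kernel regression on the sphere (Ghorbani et al., 2021).

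**Isoperimetry and weak dependence.** We rely on the Poincaré inequality of Klartag (2023). Appell polynomials and cumulants, used in Lemma A.1, are central to the recent proofs of the Kannan–Lovász–Simonovits conjecture (Balasubramanian and Kasiviswanathan, 2026; Bizeul et al., 2026), although we do not need those results. The trace potential in Lemma A.4 comes from stochastic localization (Eldan, 2013). Lemma 3.2 adapts the local-to-global argument for high-dimensional expanders (Kaufman and Oppenheim, 2020), allowing rare bad conditionings as in Huang et al. (2025). The connectivity argument in Lemma A.3 is the one behind cluster expansions.

## 2 Preliminaries

### 2.1 Setup

An instance consists of a distribution $\mathcal P$ on $\mathbb R^d$ and a measurable valuation $v:\mathbb R^d\to[0,1]$. After the instance is fixed, the platform draws independent vectors $w_1,\dots,w_\ell\sim N(0,I_d)$. We denote them collectively by $W$. They define the mask
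$$h(x)=(\operatorname{sgn}\langle w_1,x\rangle,\dots,\operatorname{sgn}\langle w_\ell,x\rangle)\in\{\pm1\}^\ell .$$
The buyer knows $\ell$, $D$ and $T$, but not $\mathcal P$, $v$ or $W$.

> **Model 1.** For $t=1,\dots,T$:
> 1. The seller, who knows $\mathcal P$, $v$, $W$ and the past, chooses a price in $[0,1]$ for each code.
> 2. An item $x_t\sim\mathcal P$ is drawn independently.
> 3. The buyer sees the code $y_t=h(x_t)$ and its price $p_t$, and chooses $b_t\in\{0,1\}$.
> 4. If $b_t=1$, the buyer observes $v_t=v(x_t)$ and gains $v_t-p_t$.

In the model of Guo et al., a purchase also reveals $x_t$. Our upper bound uses less feedback and our lower bound allows more, so both apply to their model.

### 2.2 Regret and the optimal strategy

Let $\mu(y)=\mathbb E[v(x)\mid W,\ h(x)=y]$. A myopic oracle who knows the instance and the mask buys when $\mu(y_t)>p_t$. The regret against this oracle is
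$$R_T=\mathbb E\sum_{t=1}^T\Big[(\mu(y_t)-p_t)_+-b_t(\mu(y_t)-p_t)\Big],$$
where the expectation includes $W$. The minimax regret is the infimum over buyers of the supremum of $R_T$ over $\mathcal P\in\mathcal L_{d,D}$, valuations and sellers.

### 2.3 Notation and tools

Put $L=\log d$. Constants $c,C>0$ depend only on parameters declared fixed, such as $\epsilon,k,r,M$. We take $d$ sufficiently large in terms of these parameters. We write $a\lesssim b$ for $a\le CL^Cb$, and $\tilde O$ also hides logarithms of $T$ and $K$. A quantity is *negligible* if it is $O(d^{-M})$ for every fixed $M$.

We use four known facts. In the first three, $Q$ is log-concave on $\mathbb R^d$ with covariance $\Sigma$.

- **(T1)** $\operatorname{Var}_Qf\le CL\|\Sigma\|\,\mathbb E_Q|\nabla f|^2$ for locally Lipschitz $f$ (Klartag, 2023).
- **(T2)** Consequently, $Q(|f-\mathbb E_Qf|>s\sqrt{L\|\Sigma\|})\le Ce^{-cs}$ for $1$-Lipschitz $f$ (Gromov and Milman, 1983).
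- **(T3)** An affine function $Z$ with mean $0$ and variance $1$ satisfies $Q(|Z|>s)\le Ce^{-cs}$, by Borell's lemma. Hence $\mathbb E_QZ^4\le C$, and $\mathbb E_Q[Z^2\mid\mathcal E]\le C\log^2(2/Q(\mathcal E))$ for every event $\mathcal E$.
- **(T4)** A polynomial $f$ of fixed degree $a$ in independent Gaussians satisfies $|f|\le L^a\|f\|_2$ except with negligible probability, by hypercontractivity (Janson, 1997, Chapter 6).

## 3 Unknown Log-Concave Item Distribution

Throughout this section, $\mathcal P\in\mathcal L_{d,D}$ and $1\le\ell\le Dd^{-\epsilon}$.

Let $a(y)=(\prod_{j\in S}y_j)_{|S|\le k}\in\{\pm1\}^N$, where $N\le(k+1)\ell^k$. Algorithm 1 regresses the observed values on these monomials and bids a random amount above its estimate.

> **Algorithm 1.** Set $\gamma=(N/T+(\ell/D)^{k+1})^{-1/2}$. In round $t$:
> 1. Let $a_t=a(y_t)$. Let $\hat\mu_t$ be the projection onto $[0,1]$ of
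> $$a_t^\top\Big(\ell^{-2k}I+a_ta_t^\top+\sum_{s<t}b_sa_sa_s^\top\Big)^{-1}\sum_{s<t}b_sv_sa_s .$$
> 2. Draw $U_t$ uniformly from $(0,1]$ and form the bid $\hat\mu_t+(1/U_t-1)/\gamma$.
> 3. Buy if the bid is at least $p_t$.

With rank-one updates, a round takes $O(N^2)$ arithmetic operations. This is $O(T^2)$ when $T\ge D^k$.

The bid does not use $p_t$. The analysis therefore also covers second-price auctions in which $p_t$ is the highest competing bid and depends on the item only through its code.

### 3.1 Low-degree approximation

We show that $\mu$ is close to a polynomial of degree $k$. Let $x\sim\mathcal P$ and $y=h(x)$. Combine each direction with its bit by setting
$$u_j=y_jw_j,\qquad u_A=(u_j)_{j\in A}.$$
Given $x$, the $u_j$ are i.i.d., with density $2\cdot\mathbf 1[\langle u,x\rangle>0]$ relative to $N(0,I_d)$. Given $u_A$, the law of $x$ is $\mathcal P$ conditioned on the cone $\{x:\langle u_j,x\rangle>0\ \forall j\in A\}$. This law is log-concave, and $\mu(y)=\mathbb E[v(x)\mid u_{[\ell]}]$.

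The first lemma bounds the joint effect of $r$ bits. It is the main technical step, and it is proved in Appendix A.

**Lemma 3.1.** *Fix $r\ge1$ and $M$. There is $\lambda\lesssim1/D$ such that, for all disjoint $A,B\subseteq[\ell]$ with $|B|=r$ and every bounded $g=g(x,u_A)$,*
$$\mathbb E\Big(\sum_{S\subseteq B}(-1)^{|S|}\,\mathbb E[g\mid u_{A\cup S}]\Big)^2\le\lambda^r\,\mathbb Eg^2+d^{-M}\|g\|_\infty^2 .$$

The $u_j$ are dependent once $x$ is averaged out. The case $r=1$ shows that they still satisfy an Efron–Stein inequality.

**Lemma 3.2.** *Fix $M$. Let $S\subseteq[\ell]$ and $j\in[\ell]\setminus S$. Let $f(u_1,\dots,u_\ell)$ be bounded and symmetric in the coordinates outside $S$. Then*
$$\mathbb E\big(f-\mathbb E[f\mid u_S]\big)^2\le2\ell\,\mathbb E\big(f-\mathbb E[f\mid u_{[\ell]\setminus j}]\big)^2+d^{-M}\|f\|_\infty^2 .$$

*Proof.* Assume $\|f\|_\infty=1$ and write $f_A=\mathbb E[f\mid u_A]$. For $A\supseteq S$ with $|A|=m$ and $i\notin A$, put $\iota_m=\mathbb E(f_{A\cup i}-f_A)^2$. By symmetry, this depends only on $m$.

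Take distinct $i,i'\notin A$ and set
$$X=f_{A\cup i}-f_A,\qquad Y=f_{A\cup i'}-f_A,\qquad Z=f_{A\cup\{i,i'\}}-f_A .$$
Then $\mathbb EZ^2=\iota_m+\iota_{m+1}$ and $\mathbb EZX=\mathbb EZY=\iota_m$. Hence
$$0\le\mathbb E(Z-X-Y)^2=\iota_{m+1}-\iota_m+2\,\mathbb EXY.\tag{2}$$

Given $(x,u_A)$, the variables $X$ and $Y$ are i.i.d. Thus $\mathbb EXY=\mathbb Eg^2$ for $g=\mathbb E[X\mid x,u_A]$. Since $\mathbb E[X\mid u_A]=0$,
$$\mathbb Eg^2=\mathbb EXg=\mathbb E\big[X\big(\mathbb E[g\mid u_{A\cup i}]-\mathbb E[g\mid u_A]\big)\big].$$
Apply Cauchy–Schwarz and Lemma 3.1 with $r=1$ and exponent $M'=2M+6$. This gives
$$\mathbb Eg^2\le\sqrt{\iota_m(\lambda\mathbb Eg^2+4d^{-M'})}\le\tfrac12\mathbb Eg^2+\tfrac12\lambda\iota_m+4d^{-M'/2}.$$
Substituting in (2), we obtain $(1-2\lambda)\iota_m\le\iota_{m+1}+16d^{-M'/2}$.

For large $d$ we have $\lambda\ell\le1/4$, so $(1-2\lambda)^{-\ell}\le2$. Therefore $\iota_m\le2\iota_{\ell-1}+32\ell d^{-M'/2}$ for every $m$. The left side of the lemma equals $\sum_{m=|S|}^{\ell-1}\iota_m$, and the claim follows. ∎

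**Theorem 3.3.** *Fix $k\ge0$. There are polynomials $f_W$ of degree at most $k$ on $\{\pm1\}^\ell$, with $\|f_W\|_\infty\le C\ell^k$, such that*
$$\mathbb E\big(\mu(y)-f_W(y)\big)^2\lesssim(\ell/D)^{k+1}.$$

*Proof.* If $\ell\le k$, take $f_W=\mu$. Otherwise, define
$$G_S=\sum_{A\subseteq S}(-1)^{|A|}\,\mathbb E[v(x)\mid u_{[\ell]\setminus A}].$$
For $|S|\le k$, define $q_S(u_S)$ by downward induction on $|S|$, and then define residuals $\rho_S$ for $|S|\le k+1$:
$$q_S=\mathbb E\Big[G_S-\sum_{S'\supsetneq S,\ |S'|\le k}q_{S'}\ \Big|\ u_S\Big],\qquad \rho_S=G_S-\sum_{S'\supseteq S,\ |S'|\le k}q_{S'} .$$
Induction gives $|q_S|\le C\ell^{k-|S|}$ and $|\rho_S|\le C\ell^k$. We choose versions for which these bounds hold everywhere.

For $|S|\le k$ and $j\notin S$, the definitions give three properties:

- $\rho_S$ is symmetric in the coordinates outside $S$.
- $\mathbb E[\rho_S\mid u_S]=0$.
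- $\rho_S-\rho_{S\cup j}$ does not depend on $u_j$.

The third property implies $\mathbb E(\rho_S-\mathbb E[\rho_S\mid u_{[\ell]\setminus j}])^2\le\mathbb E\rho_{S\cup j}^2$. Lemma 3.2 now yields
$$\mathbb E\rho_S^2\le2\ell\,\mathbb E\rho_{S\cup j}^2+C\ell^{2k}d^{-M}.$$
When $|S|=k+1$ we have $\rho_S=G_S$, and Lemma 3.1 gives $\mathbb EG_S^2\le\lambda^{k+1}+d^{-M}$. Iterating with $M=4k+2$, we get
$$\mathbb E\rho_\emptyset^2\le(2\ell\lambda)^{k+1}+Cd^{-k-1}\lesssim(\ell/D)^{k+1}.$$

Finally, $\rho_\emptyset=\mu(y)-f_W(y)$ for $f_W(y)=\sum_{|S|\le k}q_S((y_jw_j)_{j\in S})$. For fixed $W$, each summand depends on at most $k$ bits, so $f_W$ has degree at most $k$. ∎

### 3.2 Regret analysis

**Lemma 3.4.** *Let $\mu,\hat\mu,p\in[0,1]$, $\Delta=(p-\hat\mu)_+$ and $\pi=1/(1+\gamma\Delta)$. Then*
$$(\mu-p)_+-\pi(\mu-p)\le\gamma\pi(\mu-\hat\mu)^2+2/\gamma .$$

*Proof.* Put $e=|\mu-\hat\mu|$. If $\mu\le p$, the left side is at most $\pi\Delta+\pi e\le1/\gamma+\gamma\pi e^2+1/(4\gamma)$. If $\mu>p$ and $\Delta=0$, it is zero. In the remaining case it is at most
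$$e-\Delta\le\gamma\pi e^2+\frac1{4\gamma\pi}-\Delta\le\gamma\pi e^2+\frac1{4\gamma}.\qquad∎$$

**Theorem 3.5.** *Fix $\epsilon>0$ and $k\ge0$, and let $\ell\le Dd^{-\epsilon}$. For every $T$, every $\mathcal P\in\mathcal L_{d,D}$, every valuation and every seller, Algorithm 1 has regret*
$$R_T=\tilde O\big(\sqrt{T\ell^k}+T(\ell/D)^{(k+1)/2}\big).$$

*Proof.* The algorithm buys with probability $1/(1+\gamma(p_t-\hat\mu_t)_+)$. By Lemma 3.4,
$$R_T\le2T/\gamma+\gamma\,\mathbb E\sum_tb_t(\hat\mu_t-\mu(y_t))^2 .$$

On the rounds with a purchase, step 1 is the Vovk–Azoury–Warmuth forecaster followed by clipping. Its guarantee (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8) holds for every data sequence and every $\theta\in\mathbb R^N$:
$$\sum_tb_t(\hat\mu_t-v_t)^2\le\sum_tb_t(\langle\theta,a_t\rangle-v_t)^2+\ell^{-2k}|\theta|^2+N\log(1+T\ell^{2k}).$$
Let $\theta$ be the coefficient vector of $f_W$. By Parseval's identity, $|\theta|\le C\ell^k$.

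Given $W$, the past and $(y_t,p_t,b_t)$, the value $v_t$ has mean $\mu(y_t)$. Its conditional variance therefore cancels when we take expectations. Theorem 3.3 then gives
$$\mathbb E\sum_tb_t(\hat\mu_t-\mu(y_t))^2=\tilde O\big(N+T(\ell/D)^{k+1}\big).$$
The choice of $\gamma$ completes the proof. ∎

If $D^k\le T\le D^{k+1}$, then $\ell^k\le T^\alpha$ and $(\ell/D)^{k+1}\le T^{\alpha-1}$. This gives the inequality in (1).

## 4 A Matching Lower Bound

Call a buyer *informed* if they know $v$ and $W$ and observe $x_t$ at the end of every round, whether or not they buy.

**Theorem 4.1.** *Fix $\epsilon,\beta>0$ and an integer $r\ge0$. Let $d^\epsilon\le D\le d-2$, $T\le d^\beta$ and $m=\min(\ell,D)$. For every informed buyer, there are $\mathcal P\in\mathcal L_{d,D}$ and a valuation, affine on the support of $\mathcal P$, such that at the constant price $1/2$,*
$$R_T\ge\frac cL\min\big\{T(m/D)^{r/2},\ \sqrt{Tm^r}\big\}.$$

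*Proof.* If $m<r$, the claim follows from the case $r=0$. So assume $m\ge r$.

**Step 1: the instances.** Let $n=D+1$, $N=\binom nr$ and $\eta=c_0\min(1,\sqrt{N/T})$, where $c_0\le1/4$ is a small constant. For $z\in\mathbb R^n$, let $\varphi(z)=(\prod_{i\in S}z_i)_{|S|=r}$. Draw $\theta\sim N(0,I_N)$ and put
$$f_\theta(z)=\eta\langle\theta,\varphi(z)\rangle/\sqrt N .$$
An *ideal item* is $x=(z,\sigma a,\sigma\zeta)\in\mathbb R^n\times\mathbb R\times\mathbb R^{d-n-1}$. Here $z$, $a-f_\theta(z)$ and $\zeta$ are independent standard Gaussians, and $\sigma>0$ is sufficiently small.

Let $\mathcal P_\theta$ be the law of $x$ conditioned on the convex set $\mathcal C=\{|z|\le2\sqrt n,\ |a|\le L\}$. Let $v=1/2+a/(2L)$ on $\mathcal C$.

Given $z$ with $|z|\le2\sqrt n$, and averaging over $\theta$, the variable $a$ is a centered Gaussian of variance at most $C$. So $\omega=\Pr(\mathcal C^c)$ is negligible.

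Write $\langle\theta,\varphi(z)\rangle=\Theta(z,\dots,z)$ for a symmetric $r$-linear form $\Theta$. Its value at any $r$ unit vectors is a centered Gaussian of variance at most $1$. A union bound over a net gives $\|\Theta\|_{\rm op}\le C\sqrt n$ with probability at least $1-e^{-n}$. Call $\theta$ *good* if this holds and $\Pr(\mathcal C^c\mid\theta)\le\sqrt\omega$. Then $\theta$ is good except with negligible probability.

For good $\theta$, we have $|f_\theta|\le C\eta\sqrt n$ and $\|\nabla^2f_\theta\|\le C\eta/\sqrt n$ on $\mathcal C$. The Hessian of $|z|^2/2+(a-f_\theta(z))^2/2$ equals a positive semidefinite rank-one matrix plus
$$\operatorname{diag}\big(I-(a-f_\theta)\nabla^2f_\theta,\ 0\big).$$
For small $c_0$, this matrix is positive semidefinite on $\mathcal C$. Hence $\mathcal P_\theta$ is log-concave. The covariance of $z$ under $\mathcal P_\theta$ differs negligibly from $I_n$. Thus $\mathcal P_\theta\in\mathcal L_{d,D}$ when $\sigma$ is small.

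**Step 2: an ideal game.** In the ideal game the items are ideal, the value is $1/2+a/(2L)$ everywhere, and the code is $h(z,0,0)$. In the real game the distribution is $\mathcal P_\theta$, with a fixed good instance substituted when $\theta$ is not good.

For small $\sigma$, the two games can be coupled so that all $T$ rounds agree except with negligible probability. Values have bounded second moments, and the real oracle does at least as well as the ideal oracle's rule. By Cauchy–Schwarz, the real regret averaged over $\theta$ is at least the ideal regret minus a negligible amount. It suffices to analyze the ideal game.

**Step 3: one round.** Let $\Psi=\mathbb E[\varphi(z)\mid W,y]$. Then
$$\mu(y)-\tfrac12=\frac{\eta\langle\theta,\Psi\rangle}{2L\sqrt N}.$$
Condition on $W$ and the current code. These are independent of $\theta$ and of the earlier items. If $\Psi\ne0$, let $e=\Psi/|\Psi|$ and $\theta'=\theta-2\langle\theta,e\rangle e$. This reflection preserves the prior and reverses the optimal decision.

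The coordinates of $\varphi$ are orthonormal. So the Kullback–Leibler divergence between the laws of the earlier items under $\theta$ and $\theta'$ is at most $2T\eta^2\langle\theta,e\rangle^2/N$.

With probability at least $1/4$, we have $1\le|\langle\theta,e\rangle|\le2$. The divergence is then at most $1/2$. By Pinsker's inequality, the buyer's error probability averaged over $\theta$ and $\theta'$ is at least $1/4$. Each round therefore contributes regret at least
$$\frac{\eta\,\mathbb E|\Psi|}{32L\sqrt N}.\tag{3}$$

**Step 4: $\mathbb E|\Psi|\ge cm^{r/2}$.** This is immediate for $r=0$. For $r\ge1$, let $W'$ be the $m\times n$ matrix whose rows $w'_j$ are the first $n$ coordinates of $w_1,\dots,w_m$. Given $z$, the vectors $u_j=y_jw_j'$ are independent with mean $\sqrt{2/\pi}\,z/|z|$. Let $B\in\mathbb R^N$ list the entries, at increasing index tuples, of
$$\sum_{j_1,\dots,j_r\le m\text{ distinct}}u_{j_1}\otimes\cdots\otimes u_{j_r}.$$
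Since $B$ is a function of $(W,y)$,
$$\mathbb E\langle\Psi,B\rangle=\mathbb E\langle\varphi(z),B\rangle=\frac{m!}{(m-r)!}\Big(\frac2\pi\Big)^{r/2}\mathbb E\frac{|\varphi(z)|^2}{|z|^r}\ge cm^rn^{r/2}.$$
Here the last expectation equals $N\,\mathbb E|z|^r/\mathbb E|z|^{2r}$, by homogeneity.

The tensor above is the image under $(W'^\top)^{\otimes r}$ of a tensor with entries in $\{0,\pm1\}$. Hence $|B|\le\|W'\|^rm^{r/2}$. The event $\|W'\|>3\sqrt n$ has probability at most $e^{-n/2}$, so it contributes negligibly to $\mathbb E\langle\varphi(z),B\rangle$. It follows that $(9nm)^{r/2}\,\mathbb E|\Psi|\ge cm^rn^{r/2}$, as required.

Summing (3) over the rounds gives regret at least $cT\eta(m/D)^{r/2}/L$. Substituting $\eta$ proves the theorem. ∎

**Corollary 4.2 (minimax regret).** *Fix $\epsilon>0$ and $k\ge0$. Let $d^\epsilon\le D\le d-2$ and $D^k\le T\le D^{k+1}$. Both in Model 1 and for informed buyers, the minimax regret over $\mathcal L_{d,D}$ is*
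$$\tilde\Theta\big(\sqrt{T\ell^k}+T(\ell/D)^{(k+1)/2}\big)\ \text{ if }\ell\le Dd^{-\epsilon},\qquad\qquad\tilde\Theta(T)\ \text{ if }\ell\ge D.$$

*Proof.* The upper bounds are Theorem 3.5 and the trivial bound $T$. For the lower bounds, apply Theorem 4.1 with $r=k$ and with $r=k+1$. ∎

**Remark 4.3.** Theorem 3.5 fails for worst-case masks. Let $d^\epsilon\le\ell<d$, and draw the directions only within the first $\ell$ coordinates. Repeat the proof of Theorem 4.1 with $n=m=\ell$, leaving $\zeta$ unscaled. The effective dimension is then at least $d-2$, yet the regret is $\Omega(T/L)$ at every polynomial horizon.

## 5 Mixtures of Log-Concave Distributions

Within one log-concave population, the code explains a variance of only $\tilde O(\ell/D)$, by Theorem 3.3 with $k=0$. In a population made of several clusters, the code may identify the cluster. The next result covers this case, with no separation assumption.

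**Theorem 5.1.** *Fix $\epsilon>0$ and $k\ge0$, and let $\ell\le Dd^{-\epsilon}$. For every $K$ there is a buyer who, for every mixture of $K$ members of $\mathcal L_{d,D}$, every valuation and every seller, has regret*
$$\tilde O\big(\sqrt{TK\ell^{k+1}}+T\ell(\ell/D)^{(k+1)/2}\big).$$

*Proof.* Append to the code an auxiliary bit $y_{\ell+1}$ that equals $1$ with probability $v(x)$. Let $q$ be the law of the extended code given $W$.

Within one component, the probability that $y_j=1$ given the earlier bits is the conditional mean of a $[0,1]$-valued function of $x$. This function is independent of $w_1,\dots,w_{j-1}$. By Theorem 3.3, the probability is approximated by a polynomial of degree $k$, clipped to $[0,1]$, with mean absolute error $\lesssim(\ell/D)^{(k+1)/2}$. The coefficients are bounded by $C\ell^k$.

Round the coefficients to multiples of $1/(NT\ell)$, with $N$ as in Section 3. Round the mixture weights to multiples of $1/(KT)$ that sum to one. Every such choice of parameters defines a law $\tilde q$: choose a component, then draw the bits in order. These laws form a set $\mathcal M$ that does not depend on the instance, with $\log|\mathcal M|=\tilde O(K\ell^{k+1})$. Coupling bit by bit gives
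$$\mathbb E_W\min_{\tilde q\in\mathcal M}\operatorname{TV}(q,\tilde q)\lesssim\ell(\ell/D)^{(k+1)/2}+1/T .$$

Let $\tilde\mu(y)=\tilde q(y,1)/\tilde q(y)$, with $0/0=0$. Then
$$q(y)|\mu(y)-\tilde\mu(y)|\le|q(y,1)-\tilde q(y,1)|+|q(y)-\tilde q(y)|.$$
So the policy that buys when $\tilde\mu(y_t)\ge p_t$ has expected regret at most $4\operatorname{TV}(q,\tilde q)$ per round, whatever the prices.

Run Exp4 (Auer et al., 2002) over these policies. With two actions and bounded rewards, its expected regret against any fixed policy is $O(\sqrt{T\log|\mathcal M|})$. Applying this conditionally on $W$ completes the proof. ∎

## 6 Conclusion

We determined the minimax regret of a buyer who faces a random SimHash and an unknown log-concave item distribution, at every polynomial horizon. The rate is governed by the code length and the effective dimension, rather than by the number of codes. Access to the items or the mask improves it by at most logarithmic factors.

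Several questions remain. Our logarithmic factors depend on $k$ and $\epsilon$. The minimax rate is therefore open for superpolynomial horizons, and for $\ell$ below $D$ by only a subpolynomial factor. For mixtures, we know neither the optimal rate nor an efficient algorithm.

## Appendix A. Proofs for Section 3

We prove Lemma 3.1 in four stages. We bound cumulants of Lipschitz functions, replace each halfspace by a Lipschitz proxy, and pass from cumulants to differences of conditional means. We then show that conditioning on the other bits preserves the effective dimension.

### A.1 Cumulants of Lipschitz functions

We write $\kappa$ for the joint cumulant. It is multilinear, so with vector arguments it is a tensor. The norm $|\cdot|$ on tensors is the Hilbert–Schmidt norm.

**Lemma A.1.** *Let $Q$ be log-concave with Poincaré constant at most $\sigma^2$. Let $g\in L^2(Q)$, and let $\phi_j:\mathbb R^d\to\mathbb R^{n_j}$ be $a_j$-Lipschitz for $j\in[r]$. Then*
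$$|\kappa(g,\phi_1,\dots,\phi_r)|\le r!\,\sigma^r\|g\|_2\prod_ja_j .$$

*Proof.* For $S\subseteq[r]$, define the Appell tensor
$$A_S(x)=\Big(\bigotimes_{j\in S}\nabla_{\xi_j}\Big)\frac{\exp\sum_j\langle\xi_j,\phi_j(x)\rangle}{\mathbb E_Q\exp\sum_j\langle\xi_j,\phi_j\rangle}\bigg|_{\xi=0}.$$
The denominator is finite near $\xi=0$, by (T2). We have $\kappa(g,\phi_1,\dots,\phi_r)=\mathbb E_Q[gA_{[r]}]$, and $\mathbb E_QA_S=0$ for $S\ne\emptyset$. Differentiating in $x$ gives, for every constant tensor $B$,
$$\nabla\langle B,A_S\rangle=\sum_{j\in S}(\mathrm D\phi_j)^\top\langle B,A_{S\setminus j}\rangle .$$
The partial contraction on the right is a vector in $\mathbb R^{n_j}$.

We claim that $\|\langle B,A_S\rangle\|_2\le|S|!\,\sigma^{|S|}|B|\prod_{j\in S}a_j$. This is clear for $S=\emptyset$. For the inductive step, apply the Poincaré inequality to $\langle B,A_S\rangle$. In the $j$th term of the gradient, use $\|\mathrm D\phi_j\|\le a_j$ and apply the inductive hypothesis to each slice of $B$ along its $j$th index.

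The lemma follows from the claim by Cauchy–Schwarz and duality. ∎

### A.2 A Lipschitz proxy for a random halfspace

In A.2 and A.3, $Q$ is a log-concave density with effective dimension $\delta^{-2}\ge d^{\epsilon/2}$. Scaling does not change the code, so we assume $\|\Sigma\|=1$.

Draw $x\sim Q$ and independent standard Gaussians $w_j$, and put $u_j=\operatorname{sgn}\langle w_j,x\rangle\,w_j$. We call the law of $(u_1,\dots,u_r)$ the *planted* law. Its density relative to the standard Gaussian law is at most $2^r$.

Write the mean of $Q$ as $\nu=|\nu|e$, with $e$ a unit vector. Decompose $x=x_ee+\bar x$ and $u=u_ee+\bar u$, with $\bar x,\bar u\perp e$. Let $\Phi$ be the standard normal distribution function, and set
$$\tau=u_e|\nu|\delta,\qquad\chi_u(x)=\mathbf 1[\langle u,x\rangle>0]/\Phi(\tau).$$
Fix $M\ge1$. Call $u_e$ *admissible* if $|u_e|\le L$ and $\Phi(\tau)\ge d^{-M}$. We write $\mathbb E_{\bar u}$ for expectation over a standard Gaussian $\bar u\in e^\perp$, and $\mathsf H$ for the corresponding $L^2$ space.

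**Lemma A.2.** *Under the planted law, $u_e$ is admissible with probability $1-O(d^{-M})$. For every fixed $M'$ there is a constant $A$ such that, for each admissible $u_e$, we can write $\chi_u=\phi_u+\psi_u$ with the following properties.*

1. *For each $x$, $\phi_u(x)$ is a polynomial of degree at most $A$ in $\bar u$. As a map from $x$ to $\mathsf H$, it satisfies $\sup_x\|\phi(x)\|_{\mathsf H}\lesssim1$ and $\operatorname{Lip}(\phi)\lesssim\delta$.*
2. *$\mathbb E_{\bar u}(\mathbb E_QG\psi_u)^2\le d^{-M'}\|G\|_2^2$ for every $G\in L^2(Q)$.*
3. *$\mathbb E_Q\chi_u\ge1/2$ with probability $1-O(d^{-M'})$ over $\bar u$.*

*Proof.* We have $\mathbb E_Q\bar x=0$ and $\delta^{-2}-1\le\mathbb E_Q|\bar x|^2\le\delta^{-2}$. By (T1) and (T2), the complement of
$$\mathcal G=\big\{x:\ \big||\bar x|-1/\delta\big|\le L^3,\ \big|x_e-|\nu|\big|\le L^3\big\}$$
has negligible measure.

Put $\hat x=\bar x/|\bar x|$ and $s(x)=u_ex_e/|\bar x|$. Then $\langle u,x\rangle>0$ exactly when $\langle\bar u,\hat x\rangle+s(x)>0$. For $|u_e|\le L$ and $x,x'\in\mathcal G$, direct calculation gives
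$$\begin{aligned}|\hat x-\hat x'|&\le C\delta|x-x'|,\\ |s(x)-s(x')|&\le C(L+|\tau|)\delta|x-x'|,\\ |s(x)-\tau|&\le C(L+|\tau|)L^3\delta .\end{aligned}\tag{4}$$
We also use the following consequence of Mills' inequality:
$$|\Phi^{(a)}(s)|\le C_a(1+|s|)^a\,\Phi(s).\tag{5}$$

*Admissibility.* The planted density of $u_e$ relative to $N(0,1)$ is $2\mathbb E_Q\Phi(s(x))$. In particular, $|u_e|>L$ has negligible probability. Let $\tau_0=\Phi^{-1}(d^{-M})$, so that $|\tau_0|\le L$. If $|u_e|\le L$ and $\tau<\tau_0$, then (4) gives $s(x)\le\tau_0+CL^4\delta$ on $\mathcal G$. By (5), $\Phi(s(x))\le2d^{-M}$ there. This proves the first assertion.

*The case $\tau>L$.* Take $\phi\equiv1$. On $\mathcal G$ we have $s(x)\ge L/2$, so $\|\psi(x)\|_{\mathsf H}$ is negligible. Elsewhere this norm is at most $2$. All three properties follow.

*The case $|\tau|\le L$.* Let $\mathsf h_a$ be the orthonormal Hermite polynomials. Then
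$$\chi_u(x)=\sum_{a\ge0}c_a(x)\,\mathsf h_a(\langle\bar u,\hat x\rangle),\qquad c_a(x)=\frac{\Phi^{(a)}(s(x))}{\sqrt{a!}\,\Phi(\tau)} .$$
Terms of different degrees are orthogonal in $\mathsf H$, and
$$\mathbb E_{\bar u}\,\mathsf h_a(\langle\bar u,\hat x\rangle)\,\mathsf h_a(\langle\bar u,\hat x'\rangle)=\langle\hat x,\hat x'\rangle^a .$$

On $\mathcal G$, let $\phi$ be the sum of the terms with $a\le A$. By (4) and (5), on $\mathcal G$ we have $|c_0-1|\lesssim\delta$, $|c_a|\lesssim1$ and $\operatorname{Lip}(c_a)\lesssim\delta$ for $a\le A$. Also $2-2\langle\hat x,\hat x'\rangle^a\le a|\hat x-\hat x'|^2$. This gives property 1 on $\mathcal G$. Extend $\phi$ to $\mathbb R^d$ by Kirszbraun's theorem, with values in the polynomials of degree at most $A$. Then project onto the smallest centered ball containing $\phi(\mathcal G)$. Property 1 now holds everywhere.

Let $x,x'\sim Q$ be independent. Given $x'$, the function $\langle x,\hat x'\rangle$ is centered and $1$-Lipschitz. So, except with negligible probability,
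$$x,x'\in\mathcal G\quad\text{and}\quad|\langle\hat x,\hat x'\rangle|\le2L^3\delta.\tag{6}$$
The kernel $\mathcal K(x,x')=\langle\psi(x),\psi(x')\rangle_{\mathsf H}$ is always $O(d^{2M})$. Since $\sum_ac_a^2\le d^{2M}$, on the event (6) we have $|\mathcal K|\le d^{2M}(2L^3\delta)^{A+1}$. For a large constant $A$, it follows that
$$\mathbb E_{\bar u}(\mathbb E_QG\psi_u)^2=\mathbb E[G(x)G(x')\mathcal K(x,x')]\le\|G\|_2^2\,\|\mathcal K\|_{L^2(Q\otimes Q)}\le d^{-M'}\|G\|_2^2 .$$
This is property 2.

Similarly, the kernel of $\phi-1$ is $\lesssim\delta$ in absolute value on (6), and $\lesssim1$ everywhere. Hence $\mathbb E_{\bar u}(\mathbb E_Q\phi_u-1)^2\lesssim\delta$. By (T4), $\mathbb E_Q\phi_u\ge3/4$ except with negligible probability. Property 2 with $G=1$ and Markov's inequality now give property 3. ∎

### A.3 From cumulants to conditional means

**Lemma A.3.** *Fix $r\ge1$ and $M\ge1$. The following hold under the planted law.*

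*(a) For bounded $g(x)$, the difference $\Delta=\sum_{S\subseteq[r]}(-1)^{|S|}\,\mathbb E[g\mid u_S]$ satisfies*
$$\mathbb E\Delta^2\lesssim\delta^{2r}\,\mathbb E_Qg^2+d^{-M}\|g\|_\infty^2 .$$

*(b) Let $z=\Sigma^{-1/2}(x-\nu)$ and $H=\mathbb E[zz^\top\mid u_1]-I$. There is a set $\mathcal U$ with $\Pr(u_1\notin\mathcal U)=O(d^{-M})$ such that $\|I+H\|\le L^3$ on $\mathcal U$ and $\|\mathbb E[H^2\mathbf 1_{\mathcal U}]\|\lesssim\delta^2$.*

*Proof of (a).* We always have $|\Delta|\le2^r\|g\|_\infty$. It therefore suffices to show that $|\Delta|\lesssim\delta^r\|g\|_2$ with probability $1-O(d^{-M})$. We may assume $\mathbb E_Qg=0$ and $\|g\|_2=1$. By Lemma A.2 and the density bound $2^r$, we may also fix admissible values of the $\langle u_j,e\rangle$ and take the $\bar u_j$ to be independent standard Gaussians.

Write $\chi_j=\phi_j+\psi_j$ for the decomposition associated with $u_j$, and put $\chi_0=\phi_0=g$. Below, moments and cumulants are taken under $Q$, and $B$ ranges over subsets of $\{0,\dots,r\}$.

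*Cumulants of the proxies.* Let $|B|\ge2$ and $i=\min B$. Expand each $\phi_j$ with $j\in B\setminus i$ in an orthonormal basis of polynomials in $\bar u_j$. Averaging $\kappa((\phi_j)_{j\in B})^2$ over these $\bar u_j$ gives the squared norm of a cumulant tensor. By Lemma A.1 and (T1), this is $\lesssim\delta^{2(|B|-1)}\|\phi_i\|^2_{L^2(Q)}$. The last factor has expectation $\lesssim1$. Hence, by (T4),
$$|\kappa((\phi_j)_{j\in B})|\lesssim\delta^{|B|-1}$$
except with negligible probability.

*Returning to the halfspaces.* The difference $\mathbb E_Q\prod_{j\in B}\chi_j-\mathbb E_Q\prod_{j\in B}\phi_j$ telescopes into at most $r$ terms $\mathbb E_QG\psi_j$. In each term, $G$ is independent of $\bar u_j$ and $\mathbb E\|G\|_2^2\le d^{2Mr}$. Choose $M'$ large. By property 2 and Markov's inequality, with probability $1-O(d^{-M})$ all these differences are at most $d^{-Mr^2-r}$ in absolute value.

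The mixed moments of the $\chi_j$ are bounded by $d^{Mr}$, and each cumulant is a polynomial of degree at most $r+1$ in the mixed moments. So the cumulants of the $\chi_j$ and of the $\phi_j$ differ by $O(d^{-r})$, which is $O(\delta^r)$.

Divide each $\chi_j$ with $j\ge1$ by its mean, using property 3. With probability $1-O(d^{-M})$, the cumulants of the resulting variables satisfy
$$\kappa_{\{0\}}=0,\qquad\kappa_{\{j\}}=1\ \ (j\ge1),\qquad|\kappa_B|\le\beta^{|B|-1}\ \ (|B|\ge2),$$
for a deterministic $\beta\lesssim\delta$.

*Cancellation.* For $\zeta\in\mathbb C$, define
$$Z_\zeta(S)=\sum_{\pi}\prod_{B\in\pi}\zeta^{|B|-1}\kappa_B,\qquad\Delta_\zeta=\sum_{S\subseteq[r]}(-1)^{|S|}\frac{Z_\zeta(S\cup\{0\})}{Z_\zeta(S)},$$
where $\pi$ ranges over the partitions of $S$. The moment–cumulant formula gives $\Delta_1=\Delta$. For $|\zeta|\le c/\beta$, every denominator is within $1/2$ of $1$. So $\Delta_\zeta$ is analytic and bounded by $C$ on that disc.

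We claim that $\Delta_\zeta$ vanishes to order $r$ at $\zeta=0$. Regard the $\kappa_B$ with $|B|\ge2$ as indeterminates, and expand $\Delta_\zeta$ as a power series in them. Take any family of blocks that does not connect $\{0,\dots,r\}$, and set all the other indeterminates to zero. Then $Z_\zeta$ factors over the connected components. Each ratio depends only on the part of $S$ in the component of $0$, so the alternating sum is identically zero.

Thus the blocks of every monomial in the series connect $\{0,\dots,r\}$. Such blocks satisfy $\sum(|B|-1)\ge r$, which proves the claim. The Schwarz lemma now gives $|\Delta_1|\le C\beta^r\lesssim\delta^r$. ∎

*Proof of (b).* Take $M'\ge M+2$. Let $\mathcal U$ be the set of $u$ for which $u_e$ is admissible and $\mathbb E_Q\chi_u\ge1/2$. Lemma A.2 bounds the probability of its complement. For $u\in\mathcal U$, the halfspace has $Q$-measure at least $d^{-M}/2$. So (T3) gives $\|I+H\|\le CL^2\le L^3$.

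Fix a unit vector $\theta$ and put $g=\langle\theta,z\rangle$. Since $g$ and $z$ are centered,
$$(\mathbb E_Q\chi_u)\,H\theta=\kappa(g,z,\phi_u)+\mathbb E_Q[(gz-\theta)\psi_u].$$
Apply Lemma A.1 to the isotropic log-concave law of $z$. As functions of $z$, the identity is $1$-Lipschitz and $\phi$ has Lipschitz constant $\lesssim\delta$. Hence $\mathbb E_{\bar u}|\kappa(g,z,\phi_u)|^2\lesssim\delta^2$.

By property 2 and (T3), the second term has mean square at most $Cd^{1-M'}\le C\delta^2$. The planted density is at most $2$, so $\mathbb E[|H\theta|^2\mathbf 1_{\mathcal U}]\lesssim\delta^2$. ∎

### A.4 Conditioning preserves the effective dimension

We return to the setting of Section 3. Let $Q_m$ be the law of $x$ given $u_1,\dots,u_m$. Denote its mean by $\nu_m$, its covariance by $\Sigma_m$ and its effective dimension by $D_m$.

**Lemma A.4.** *For each fixed $M$ there is $\Lambda\lesssim1$ such that, with probability $1-O(d^{-M})$, we have $D_m\ge D/\Lambda$ for all $m\le\ell$.*

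*Proof.* By rescaling and increasing $D$, assume $\|\Sigma_0\|=1$ and $\operatorname{tr}\Sigma_0=D$. Write $\mathbb E_m$ for expectation given $u_{[m]}$. Given $u_{[m]}$, the vector $u_{m+1}$ has the planted law for $Q_m$.

Call step $m+1$ *regular* if $D_m\ge Dd^{-\epsilon/4}$ and $u_{m+1}\in\mathcal U$. Here $\mathcal U$, $z$ and $H$ come from Lemma A.3(b), applied to $Q_m$ with exponent $M+2$. Let $I_m$ indicate that the first $m$ steps are regular.

Both $z$ and $zz^\top-I$ have conditional mean zero. Whenever $D_m\ge Dd^{-\epsilon/4}$, Cauchy–Schwarz on $\mathcal U^c$ and (T3) therefore give
$$\|\mathbb E_m[H\mathbf 1_{\mathcal U}]\|\le C/d,\qquad|\mathbb E_m[(\nu_{m+1}-\nu_m)\mathbf 1_{\mathcal U}]|\le C\|\Sigma_m\|^{1/2}/d.\tag{7}$$

*The operator norm.* Let $n=\lfloor\epsilon L/(12\log L)\rfloor$, so that $L^{3n}\le d^{\epsilon/4}$. We have $\Sigma_{m+1}\preceq\Sigma_m^{1/2}(I+H)\Sigma_m^{1/2}$. The Lieb–Thirring inequality states that $\operatorname{tr}(X^{1/2}YX^{1/2})^n\le\operatorname{tr}(X^nY^n)$ for $X,Y\succeq0$. Hence
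$$\operatorname{tr}\Sigma_{m+1}^n\le\operatorname{tr}\big(\Sigma_m^n(I+H)^n\big).$$
On a regular step, Taylor's theorem gives $(I+H)^n\preceq I+nH+n^2L^{3n}H^2$. By (7) and Lemma A.3(b),
$$\mathbb E_m[I_{m+1}\operatorname{tr}\Sigma_{m+1}^n]\le\Big(1+\frac{CL^Cd^{\epsilon/2}}D\Big)I_m\operatorname{tr}\Sigma_m^n\le\Big(1+\frac1\ell\Big)I_m\operatorname{tr}\Sigma_m^n .$$
Thus $\mathbb E[I_m\operatorname{tr}\Sigma_m^n]\le3d$. Put $\Lambda_0=d^{(M+2)/n}\lesssim1$. By Markov's inequality and a union bound, with probability $1-O(d^{-M})$,
$$\|\Sigma_m\|\le\Lambda_0\quad\text{whenever }I_m=1.\tag{8}$$

*The mean.* Consider the vectors
$$I_{m+1}\,\mathbf 1[\|\Sigma_m\|\le\Lambda_0]\,(\nu_{m+1}-\nu_m).$$
Their norms are at most $(L^3\Lambda_0)^{1/2}$, because $|\mathbb E[z\mid u_{[m+1]}]|^2\le\|I+H\|$. By (7), their conditional means have norm $\lesssim1/d$.

A Hilbert-space martingale with $\ell$ increments of norm at most $a$ leaves the ball of radius $sa\sqrt\ell$ with probability at most $2e^{-s^2/2}$ (Pinelis, 1994). Apply this to the centered vectors with $s=L$. Except with negligible probability, all partial sums of the vectors have norm $\lesssim\sqrt\ell$. Together with (8), this gives
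$$|\nu_m-\nu_0|\le\sqrt D/4\quad\text{whenever }I_m=1.\tag{9}$$

*The trace.* By (T1) and (T2), the ball $\mathcal B=\{|x-\nu_0|\le\frac34\sqrt D\}$ has negligible $\mathcal P$-measure. Since $\mathbb EQ_m(\mathcal B)=\mathcal P(\mathcal B)$, except with negligible probability we have $Q_m(\mathcal B)\le1/2$ for all $m$. With (9), this gives $\operatorname{tr}\Sigma_m\ge D/8$ whenever $I_m=1$.

*Conclusion.* Exclude also the event that some step has $D_m\ge Dd^{-\epsilon/4}$ but $u_{m+1}\notin\mathcal U$. Its probability is $O(d^{-M})$. Outside the excluded events, $I_m=1$ implies
$$D_m\ge D/(8\Lambda_0)\ge Dd^{-\epsilon/4},$$
which in turn implies $I_{m+1}=1$. Since $I_0=1$, the lemma follows by induction with $\Lambda=8\Lambda_0$. ∎

### A.5 Proof of Lemma 3.1

By exchangeability, assume $A=[m]$, and condition on $u_A$. Then $x\sim Q_m$, the vectors $u_B$ have the planted law for $Q_m$, and $g$ is a function of $x$ alone.

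Use Lemmas A.3 and A.4 with exponent $M+1$. On the event $D_m\ge D/\Lambda$ we have $D_m\ge d^{\epsilon/2}$. There Lemma A.3(a) shows that the conditional mean square of the alternating sum is
$$\lesssim(\Lambda/D)^r\,\mathbb E_{Q_m}g^2+d^{-M-1}\|g\|_\infty^2 .$$
The complementary event has probability $O(d^{-M-1})$, and the sum is always at most $2^r\|g\|_\infty$ in absolute value. Averaging over $u_A$ proves the lemma. ∎
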